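\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sv}{sv}
\newcommand{\E}{\mathbb E}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\bLam}{\boldsymbol\Lambda}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bY}{\mathbf Y}
\newcommand{\by}{\mathbf y}
\newcommand{\pto}{\xrightarrow{p}}

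\title{A short proof of consistency for the estimated number of factors\\ in a large-dimensional generalised factor model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short and self-contained proof that the bias-corrected information criteria of Wang and Jiang (2022) estimate the number of factors consistently. We first bound the largest eigenvalue of the noise under a finite fourth moment, by showing that a capped resolvent trace is a supermartingale. Consistency then follows from one formula for the increments of the criteria. The proof uses Chebyshev's inequality, the Sherman--Morrison formula and eigenvalue interlacing, and quotes no result of random matrix theory.
\end{abstract}

\section{Introduction}\label{sec1}

Large panels in economics and finance are often summarised by a few common factors, whose number $M$ has to be estimated from the data. For $N$ series observed over $T$ periods, \citet{BN2002} introduced information criteria that are consistent as both dimensions grow. \citet{PLY2017} inserted a bias-corrected estimator of the noise variance into these criteria for the strict factor model. \citet{WJ2022} did the same for a generalised factor model with correlated errors, using the correction of \citet{Jiang2022}. Their main result, Theorem~2 of that paper, is the consistency of the three resulting estimators of $M$.

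Results of this kind rest on the separation of $M$ large sample eigenvalues from the others. It is well known that the criteria of Bai and Ng amount to thresholding the eigenvalues, and that the separation can be derived from eigenvalue inequalities and a bound on the norm of the noise. See \citet{On2010} and \citet{AH2013} for this point of view, and \citet{BN2020} and \citet{AHT2026} for related arguments.

However, the bound on the noise is the difficult step. \citet{WJ2022} treat overestimation and underestimation by separate calculations, and use without proof that the $(M+1)$th sample eigenvalue is bounded. With only four moments, the usual way to supply this fact is to quote the theorem of \citet{YBK1988}, proved by truncation and graph counting, or the inequality of \citet{Lat2005}. Another way is the barrier method of \citet{BSS2012}, which was adapted to random matrices by \citet{SV2013} and brought to the sharp constant under four moments by \citet{CT2018}. In these two papers the barrier moves by a random amount, and estimating that amount is the main technical work.

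The present proof is simpler in two respects. First, the bound on the noise takes a few lines. We borrow the potential function and the rank-one update of the barrier method, but we move the barrier by a fixed amount and cap the potential. A step that crosses the barrier then costs at most the cap, and Chebyshev's inequality shows that the fixed move pays for it. The order of the bound is classical and its constant is not sharp; what we have not seen elsewhere is this proof. Second, the bias correction is absorbed into a bounded remainder, so that a single formula excludes both overestimation and underestimation.

The printed statement of the theorem needs three clarifications. A sign in the first penalty must be corrected. The loadings must grow with $N$, which \citet{WJ2022} assume inside their proof. Finally, the spike values inserted into the bias correction must stay away from its poles, which their proof takes for granted. The theorem fails without any one of these.

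The rest of the paper is organised as follows. Section~\ref{sec2} describes the model and the noise estimator, and finds the orders of the sample eigenvalues. Section~\ref{sec3} proves consistency. Section~\ref{sec4} justifies the three clarifications and gives some extensions, and Section~\ref{sec5} concludes.

\section{The noise variance and the sample eigenvalues in a generalised factor model}\label{sec2}

We write $^*$ for the conjugate transpose and $\|\cdot\|$ for the operator norm. For positive numbers $y_N$, the notation $Y_N\asymp_p y_N$ means that $Y_N=O_p(y_N)$ and $P(Y_N\ge\delta y_N)\to1$ for some $\delta>0$.

\subsection{The model and the bias-corrected estimator}\label{sec21}

The observations are the real or complex $N$-vectors
\[
\mathbf X_t=\bLam\bF_t+\mathbf e_t+\bmu,\qquad t=1,\dots,T,
\]
with mean $\bmu$ and covariance matrix $\bSig=\bLam\bLam^*+\sigma^2\mathbf V$. Here $\bLam$ is $N\times M$ with $M$ fixed, and $\sigma^2\mathbf V$ is the covariance matrix of $\mathbf e_t$. Limits are taken as $N,T\to\infty$ with $N/T\to c\in(0,\infty)$. Write $\bSig=\bB\bB^*$ and $\bxi_t=\bB^{-1}(\mathbf X_t-\bmu)$. The setting of \citet{WJ2022} is covered by the following assumptions.

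\begin{assumption}\label{as1}
$\|\mathbf V\|$ is bounded. Apart from $M$ spikes $\sigma^2\alpha_1\ge\dots\ge\sigma^2\alpha_M$, the eigenvalues of $\bSig$ take fixed values $\sigma^2r_1>\dots>\sigma^2r_s>0$, in proportions tending to $\omega_1,\dots,\omega_s>0$.
\end{assumption}

\begin{assumption}\label{as2}
$\bLam^*\bLam/N$ converges to a positive definite matrix.
\end{assumption}

\begin{assumption}\label{as3}
The entries $\xi_{it}$ of $\bxi_1,\dots,\bxi_T$ are independent, with $\E\xi_{it}=0$, $\E|\xi_{it}|^2=1$ and $\E|\xi_{it}|^4\le\nu$ for a constant $\nu$.
\end{assumption}

Assumption~\ref{as2} is part of Assumption~B of \citet{BN2002}, which Wang and Jiang invoke. A finite fourth moment is needed to define their estimator. We do not need their identification condition on $\bLam^*\bLam$.

Let $d_1\ge\dots\ge d_N$ be the eigenvalues of $\bSig$. Since $\bSig\succeq\bLam\bLam^*$, we have $\liminf d_M/N>0$. Hence the spikes are the $M$ largest eigenvalues for large $N$, and
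\begin{equation}\label{pop}
\tr\bSig=O(N),\qquad d_M/\ln N\to\infty,\qquad \sigma^2r_s\le d_N\le d_{M+1}\le\sigma^2r_1 .
\end{equation}
When $M=0$, statements about the $M$th eigenvalue are to be omitted.

For a Hermitian matrix $\bA=(A_{ik})$, the terms on the right of
\[
\bxi_t^*\bA\bxi_t-\tr\bA=\sum_iA_{ii}(|\xi_{it}|^2-1)+\sum_{i<k}2\operatorname{Re}(A_{ik}\overline{\xi_{it}}\,\xi_{kt})
\]
are centred and uncorrelated, with variances at most $(\nu-1)A_{ii}^2$ and $4|A_{ik}|^2$. So, with $\kappa=\nu+1\ge2$,
\begin{equation}\label{quad}
\E\,\bxi_t^*\bA\bxi_t=\tr\bA,\qquad \Var(\bxi_t^*\bA\bxi_t)\le\kappa\tr\bA^2\qquad\text{for every Hermitian }\bA.
\end{equation}

The sample covariance matrix is $\bS=\bB\bG\bB^*$, where $\bG=T^{-1}\sum_t\bxi_t\bxi_t^*$. If $\bmu$ is unknown, $\bG$ is replaced by $\frac{T}{T-1}(\bG-\bar\bxi\bar\bxi^*)$, where $\bar\bxi=T^{-1}\sum_t\bxi_t$. We treat both cases. Let $l_1\ge\dots\ge l_N$ be the eigenvalues of $\bS$, and put
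\[
W(m)=\sum_{k>m}l_k,\qquad \bar r=\sum_{i=1}^s\omega_ir_i .
\]
For a candidate number $m$ of factors, the noise estimator and its bias-corrected version are
\begin{equation}\label{est}
\hat\sigma^2_{MLE}(m)=\frac{W(m)}{(N-m)\bar r},\qquad
\hat\sigma^2_*(m)=\frac{W(m)+h_m\hat\sigma^2_{MLE}(m)-\mu_x}{(N-m)\bar r},
\end{equation}
where
\[
h_m=c\sum_{k\le m}\sum_{i=1}^s\frac{\omega_ir_ia_{mk}}{a_{mk}-r_i}
\]
and $a_{mk}$ is the value used for the $k$th spike. These are equations (5) and (6) of \citet{WJ2022}, with the spikes repeated according to multiplicity. Their $\mu_x$ is a constant given by a contour integral. Its value plays no part here, and it may be replaced by any $O_p(1)$ quantity, even one depending on $m$.

Wang and Jiang do not specify the $a_{mk}$. We allow every choice for which
\begin{equation}\label{corr}
h_m=O_p(1)\qquad\text{for each fixed }m.
\end{equation}
This says that the bias correction is $O_p(1/N)$, as their proof also requires. Since $a/(a-r)=1+r/(a-r)$, it holds whenever the $a_{mk}$ stay away from the $r_i$. In particular, it holds for each of the following natural choices.
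\begin{itemize}
\item[(a)] The population values $a_{mk}=\alpha_k$ for $k\le M$, which tend to infinity. The terms with $k>M$ are omitted, or evaluated at fixed numbers other than $r_1,\dots,r_s$.
\item[(b)] Estimates obtained by inverting $\phi(a)=a+ca\sum_i\omega_ir_i/(a-r_i)$, as \citet{PLY2017} suggest for $s=1$, and kept in the set where $\phi'\ge0$. As $\phi'(a)=1-c\sum_i\omega_ir_i^2/(a-r_i)^2$, every point of this set satisfies $|a-r_i|\ge r_i\sqrt{c\omega_i}$.
\item[(c)] The plug-in values $a_{mk}=l_k/\hat\sigma^2_{MLE}(m)$. This case is checked in the Appendix.
\end{itemize}

\subsection{A bound on the largest eigenvalue of the noise}\label{sec22}

\begin{lemma}\label{lem}
Let $\bxi_1,\dots,\bxi_T$ be independent random $N$-vectors satisfying \eqref{quad}, and let $\gamma=2+4\kappa$. Then, for every $u>0$,
\[
P\Bigl(\Bigl\|\sum_{t=1}^T\bxi_t\bxi_t^*\Bigr\|\ge u+\gamma T\Bigr)\le\frac{4N}{u}.
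\]
\end{lemma}

\begin{proof}
For Hermitian $\bA$, put $\Phi(\bA)=\min\{\tr\bA^{-1},1/4\}$ if $\bA$ is positive definite, and $\Phi(\bA)=1/4$ otherwise. We claim that, for every fixed $\bA$,
\begin{equation}\label{step}
\E\,\Phi(\bA+\gamma\bI-\bxi_t\bxi_t^*)\le\Phi(\bA).
\end{equation}
This is trivial if $\Phi(\bA)=1/4$, so let $\bA$ be positive definite with $\tr\bA^{-1}<1/4$. Put $\bR=(\bA+\gamma\bI)^{-1}$ and $v=\bxi_t^*\bR\bxi_t$. Since $\E v=\tr\bR<1/4$, Chebyshev's inequality gives $P(v>1/2)\le16\kappa\tr\bR^2$. When $v\le1/2$, the Sherman--Morrison formula
\[
(\bA+\gamma\bI-\bxi_t\bxi_t^*)^{-1}=\bR+\frac{\bR\bxi_t\bxi_t^*\bR}{1-v}
\]
shows that this inverse is positive definite, with trace at most $\tr\bR+2\bxi_t^*\bR^2\bxi_t$. When $v>1/2$, we use $\Phi\le1/4$. The left side of \eqref{step} is therefore at most
\[
\tr\bR+2\tr\bR^2+4\kappa\tr\bR^2=\tr(\bR+\gamma\bR^2)\le\tr\bA^{-1},
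\]
because $(a+\gamma)^{-1}+\gamma(a+\gamma)^{-2}\le a^{-1}$ for $a>0$. This proves \eqref{step}.

Now let $\bA_0=u\bI$ and $\bA_t=\bA_{t-1}+\gamma\bI-\bxi_t\bxi_t^*$. By independence and \eqref{step}, $\E\Phi(\bA_T)\le\Phi(\bA_0)\le N/u$. On the event in the lemma, $\bA_T$ is not positive definite, so $\Phi(\bA_T)=1/4$. As $\Phi\ge0$, that event has probability at most $4N/u$.
\end{proof}

\subsection{The orders of the sample eigenvalues}\label{sec23}

We use Cauchy's interlacing theorem: the $k$th largest eigenvalue of an $n\times n$ principal submatrix of $\bS$ lies between $l_{k+N-n}$ and $l_k$ \citep[Section~4.3]{HJ2013}.

\begin{proposition}\label{prop}
Under Assumptions~\ref{as1}--\ref{as3},
\[
l_{M+1}=O_p(1),\qquad l_M/\ln N\pto\infty,\qquad W(m)\asymp_pN\quad\text{for each fixed }m\ge0.
\]
\end{proposition}

\begin{proof}
A fixed unitary transformation of the $\bxi_t$ leaves them independent and centred, and preserves \eqref{quad}. By the singular value decomposition of $\bB$, we may thus assume that $\bS=\bD^{1/2}\bG\bD^{1/2}$ with $\bD=\diag(d_1,\dots,d_N)$. Let $\bG_1$ be the leading $M\times M$ block of $\bG$. Then
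\begin{equation}\label{G}
\|\bG\|=O_p(1),\qquad N^{-1}\tr\bG\pto1,\qquad \bG_1\pto\bI_M .
\end{equation}
Indeed, for known $\bmu$ the first statement follows from Lemma~\ref{lem}. The others follow from
\begin{equation}\label{lln}
\E\{\tr(\bA\bG)-\tr\bA\}^2\le\kappa T^{-1}\tr\bA^2,
\end{equation}
a consequence of \eqref{quad} and independence, on taking $\bA=\bI/N$ and then $\bA$ supported on the leading block. For unknown $\bmu$, \eqref{G} persists because each coordinate of $\bar\bxi$ has mean square $1/T$.

Interlacing, applied to the trailing block of $\bS$ of order $N-M$ and to the leading block of order $M$, gives
\[
l_{M+1}\le d_{M+1}\|\bG\|,\qquad l_M\ge d_M\lambda_{\min}(\bG_1).
\]
Moreover, $\bS$ has the same eigenvalues as $\bG^{1/2}\bD\bG^{1/2}\succeq d_N\bG$, so
\[
d_N(\tr\bG-m\|\bG\|)\le W(m)\le\tr\bS .
\]
The three assertions now follow from \eqref{pop}, \eqref{G} and $\E\tr\bS=\tr\bSig$.
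\end{proof}

\section{Consistency of the estimated number of factors}\label{sec3}

With $C_{NT}^2=\min\{N,T\}$, the penalties of \citet{BN2002} are
\[
g_1=\frac{N+T}{NT}\ln\frac{NT}{N+T},\qquad
g_2=\frac{N+T}{NT}\ln C_{NT}^2,\qquad
g_3=\frac{\ln C_{NT}^2}{C_{NT}^2}.
\]
Since $N/T\to c$, each ratio $Ng_j/\ln N$ has a finite positive limit. For a fixed integer $m_0\ge M$, the criteria and estimators of \citet{WJ2022} are
\[
PC^*_{pj}(m)=\hat\sigma_*^2(m)+m\,\hat\sigma_*^2(m_0)\,g_j,\qquad
\hat m_j^*=\arg\min_{0\le m\le m_0}PC^*_{pj}(m).
\]

\begin{theorem}[Wang and Jiang, 2022, Theorem 2]\label{thm}
Let Assumptions~\ref{as1}--\ref{as3} hold, and let $\hat\sigma_*^2(m)$ be as in \eqref{est} and \eqref{corr}. Then $P(\hat m_j^*=M)\to1$ for $j=1,2,3$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop}, $W(m)\asymp_pN$, so \eqref{est} and \eqref{corr} give $N\bar r\,\hat\sigma_*^2(m)=W(m)+O_p(1)$. Consequently $\tau=N\bar r\,\hat\sigma_*^2(m_0)g_j$ satisfies $\tau\asymp_p\ln N$, and
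\begin{equation}\label{incr}
N\bar r\,\{PC^*_{pj}(m)-PC^*_{pj}(m-1)\}=\tau-l_m+O_p(1),\qquad 1\le m\le m_0 .
\end{equation}
By Proposition~\ref{prop} again, the right side tends in probability to $-\infty$ if $m\le M$, and to $+\infty$ if $m>M$. So, with probability tending to one, the criterion decreases strictly up to $M$ and increases strictly from $M$ to $m_0$.
\end{proof}

\section{Discussion of the assumptions}\label{sec4}

\subsection{Why the three clarifications are needed}

\emph{The sign of the first penalty.} In \citet{WJ2022} the logarithm in $g_1$ is printed as $\ln\{(N+T)/(NT)\}$, which is negative. This is evidently a misprint, since they also state that $C_{NT}^2g_1\to\infty$. With the printed sign, $\tau\pto-\infty$. All the increments \eqref{incr} are then negative with probability tending to one, and $P(\hat m_1^*=m_0)\to1$.

\emph{The growth of the loadings.} The proof uses Assumption~\ref{as2} only through \eqref{pop}, so it already covers weak factors with $d_M/\ln N\to\infty$. This order cannot be lowered. Suppose that $M\ge1$ and $d_M=o(\ln N)$, as for fixed spikes, while \eqref{corr} and the rest of \eqref{pop} hold. Then \eqref{incr} remains valid, and interlacing gives $l_M\le d_M\|\bG\|=o_p(\ln N)$. The right side of \eqref{incr} at $m=M$ tends to $+\infty$, so $P(\hat m_j^*=M)\to0$.

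\emph{The poles of the correction.} Let $m=M+1<m_0$. By placing $a_{mm}$ close enough below $r_1$, one can make $h_m$ tend to $-\infty$ at any rate without changing $PC^*_{pj}(M)$. The criterion then prefers $M+1$ to $M$. Some restriction such as \eqref{corr} is therefore unavoidable.

\subsection{Unrestricted ratio of the dimensions}

Lemma~\ref{lem} holds for all $N$ and $T$, so proportional growth is inessential. Let $N,T\to\infty$ in any manner and put $\rho=1+N/T$, so that $\rho=o(N)$. Replace $c$ by $N/T$ in the estimator, and suppose that $h_m$ and $\mu_x$ are $O_p(\rho)$. Lemma~\ref{lem} now gives $\|\bG\|=O_p(\rho)$, and the proof of Proposition~\ref{prop} yields $l_{M+1}=O_p(\rho)$, $l_M\asymp_pN$ and $W(m)\asymp_pN$. Formula \eqref{incr} holds with remainder $O_p(\rho)$ and with $\tau\asymp_pNg_j$. Since $g_j\to0$ and $Ng_j/\rho\ge C_{NT}^2g_j/2\to\infty$, the increments have the same signs as before, and $P(\hat m_j^*=M)\to1$.

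\subsection{Serially dependent factors and errors}

Assumption~\ref{as3} allows cross-sectional correlation. Serial correlation can be added in the form used by \citet{On2010} and \citet{AH2013}. Let $N/T\to c$, keep Assumption~\ref{as2} and \eqref{corr}, and write the $N\times T$ matrix with columns $\mathbf X_t-\bmu$ as
\[
\bY=\bLam\bF+\bE,\qquad \bE=\mathbf P\mathbf Z\mathbf Q .
\]
Suppose that $\bF\bF^*/T\pto\bI_M$, that the entries of $\mathbf Z$ are as in Assumption~\ref{as3}, and that $\mathbf P$ and $\mathbf Q$ are square matrices with singular values in a fixed compact subset of $(0,\infty)$.

Write $\sv_k$ for the $k$th largest singular value and $\|\cdot\|_F$ for the Frobenius norm. Lemma~\ref{lem} gives $\|\bE\|^2=O_p(T)$, and each of $\|\bE\|_F^2$, $\|\bLam\bF\|_F^2$ and $\sv_M(\bLam\bF)^2$ is $\asymp_pNT$ (the last two when $M\ge1$). As $\bLam\bF$ has rank at most $M$, Weyl's inequality $\sv_{i+k-1}(\bA+\bA')\le\sv_i(\bA)+\sv_k(\bA')$, valid for any two matrices $\bA,\bA'$ of the same size, gives
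\[
\sv_{M+1}(\bY)\le\|\bE\|,\qquad \sv_M(\bY)\ge\sv_M(\bLam\bF)-\|\bE\|,\qquad \sv_k(\bY)\ge\sv_{k+M}(\bE).
\]
Here $Tl_k=\sv_k(\bY)^2$, and so
\[
\|\bE\|_F^2-(m+M)\|\bE\|^2\le TW(m)\le2\|\bLam\bF\|_F^2+2\|\bE\|_F^2 .
\]
Thus the conclusions of Proposition~\ref{prop} hold, and the proof of Theorem~\ref{thm} applies unchanged. The same is true for unknown $\bmu$ if $T^{-1}\sum_t\bF_t\pto\mathbf 0$, since centring the rows of $\bE$ does not increase $\|\bE\|$ and lowers $\|\bE\|_F^2$ by at most $\|\bE\|^2$.

\section{Conclusion}\label{sec5}

We have proved the consistency of the criteria $PC^*_{pj}$ from elementary facts. Up to a bounded remainder, each criterion compares the sample eigenvalues with a threshold of order $\ln N$. The eigenvalues due to the factors exceed this threshold, and those due to the noise stay bounded by Lemma~\ref{lem}. The exact form of the bias correction may matter in finite samples, but consistency depends only on its order.

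\appendix
\section{The plug-in values of the spikes}

We verify \eqref{corr} for choice (c) of Section~\ref{sec21}, under Assumptions~\ref{as1}--\ref{as3}. If $k\le m\le M$, Proposition~\ref{prop} gives $a_{mk}\pto\infty$. For $m>M$ it suffices to prove that
\begin{equation}\label{plug}
\hat\sigma^2_{MLE}(m)\le\sigma^2+o_p(1),\qquad
l_k\ge\sigma^2r_1(1+c\omega_1)-o_p(1)\quad\text{for each fixed }k,
\end{equation}
because then $a_{mk}\ge r_1(1+c\omega_1/2)$ with probability tending to one. Centring subtracts a positive semidefinite matrix of rank at most one from $\bS$ and multiplies the result by $T/(T-1)$. It therefore replaces $l_k$ by a number between $l_{k+1}$ and $Tl_k/(T-1)$, so we may take $\bmu$ to be known. We use the coordinates in which $\bS=\bD^{1/2}\bG\bD^{1/2}$.

By interlacing, $W(m)\le W(M)\le\sum_{i>M}d_iG_{ii}$. By \eqref{lln}, the last sum divided by $N$ tends in probability to $\sigma^2\bar r$. This proves the first part of \eqref{plug}.

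For the second part, let $\by_t$ consist of the $n$ coordinates of $\bxi_t$ for which $d_i=\sigma^2r_1$, so that $n/T\to c\omega_1$. The corresponding principal block of $\bS$ is $\sigma^2r_1$ times
\[
\frac1T\sum_{t\le k}\by_t\by_t^*+\frac1T\sum_{t>k}\by_t\by_t^* .
\]
By \eqref{quad}, $\|\by_t\|^2$ has mean $n$ and variance at most $\kappa n$, and $\E|\by_t^*\by_{t'}|^2=n$ for $t\ne t'$. Hence the Gram matrix of $\by_1,\dots,\by_k$, divided by $T$, tends in probability to $c\omega_1\bI_k$. With probability tending to one these vectors span a $k$-dimensional space $L$, and the compression of the first sum to $L$ is $c\omega_1\bI_k+o_p(1)$. Conditionally on $\by_1,\dots,\by_k$, the bound \eqref{lln} for the remaining $T-k$ observations shows that the compression of the second sum is $\bI_k+o_p(1)$. The second part of \eqref{plug} now follows from the min--max characterisation of $l_k$. \qed

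\end{document}
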